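\documentclass[oneside,reqno]{amsart}
\usepackage{amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pk}{\mathcal{P}_{\kappa}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title[A speed limit for stable distributed methods]{A speed limit for linear
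distributed optimization methods that are stable under asynchrony}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pang's distributed Dykstra's algorithm needs no information on the order in
which the edges of a network are used. For condition number $\kappa$ and
inverse spectral gap $\chi$ it takes $O(\kappa\chi\log(1/\epsilon))$ rounds,
while accelerated methods take $O(\sqrt{\kappa\chi}\log(1/\epsilon))$. We show
that for linear methods this difference is the price of stability. In a linear
method all nodes run the same linear recursion and communicate through doubly
stochastic matrices. The coefficients may change with time, and memory, message
length and local work are unlimited. Suppose such a method reaches accuracy
$\epsilon$ in $k$ rounds on a path. Let $A\geq1$ bound the factor by which it
amplifies the data of a quadratic problem, over all networks in which each node
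averages with at most three partners per round. Then
$k\log(2A/\epsilon)\geq c\kappa\chi\log^{2}(1/\epsilon)$ for $\kappa\geq5$ and
small $\epsilon$. This is sharp up to a constant in the whole range from
Dykstra's algorithm to Chebyshev acceleration. We prove versions for every lazy
undirected network, with a squared distance in place of $\chi$, and for
vertex-transitive networks when $A$ is not exponentially large in
$\sqrt{\kappa}$. On paths, the $O(\chi/k)$ rate for proximable functions is also
optimal among linear methods with bounded $A$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $V$ be a set of $n$ nodes. For each $i\in V$, let $\bar{x}_{i}\in\R^{m}$ and
let $f_{i}:\R^{m}\to\R\cup\{\infty\}$ be a proper closed convex function. We
study the problem
\begin{equation}
\min_{x\in\R^{m}}\ \sum_{i\in V}\Big[\tfrac{1}{2}\|x-\bar{x}_{i}\|^{2}+f_{i}(x)\Big],
\label{eq:primal}
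\end{equation}
where only node $i$ knows $\bar{x}_{i}$ and $f_{i}$. When every $\nabla f_{i}$ is
Lipschitz with constant $\kappa-1$, we call $\kappa$ the condition number.

The nodes alternate between local computations and rounds of communication. In
round $t$, the network multiplies the vectors that the nodes send by a doubly
stochastic matrix $W_{t}$. Two kinds of network matter to us.

\begin{defn}\label{def:networks}
(Synchronous and asynchronous networks)
\begin{enumerate}
\item A \emph{gossip matrix} is a symmetric, positive semidefinite, doubly
stochastic matrix $W$ on $n\geq2$ nodes whose graph $\{\{i,j\}:W_{ij}>0\}$ is
connected. Its second largest eigenvalue is written $1-1/\chi$. It is
\emph{lazy} if $W_{ii}\geq\frac12$ for all $i$. It is \emph{vertex-transitive} if
the permutations of $V$ that preserve $W$ act transitively. A method runs
\emph{on $W$} if $W_{t}=W$ for all $t$.
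\item A \emph{matching matrix} replaces the values at some disjoint pairs of
nodes by their averages, and leaves the other values alone. A \emph{three-step
schedule} is a sequence in which each $W_{t}$ is a product of three matching
matrices.
\end{enumerate}
\end{defn}

A three-step schedule is a mild form of asynchrony: between two of its
computations, a node takes part in at most three pairwise averages.

\subsection{Distributed optimization}

On a known gossip matrix, $O(\sqrt{\kappa\chi}\log(1/\epsilon))$ rounds give
accuracy $\epsilon$, and this is optimal in the worst case
\cite{Scaman,KSR}. The method NIDS \cite{NIDS} needs
$O((\kappa+\chi)\log(1/\epsilon))$ rounds, with a step size that does not depend
on the gossip matrix. For time-varying graphs, linear convergence is proved in
\cite{DIGing}, and the optimal number of rounds is of order
$\chi\sqrt{\kappa}\log(1/\epsilon)$ \cite{KGRG}. The parameters in these last two
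papers depend on a bound for the connectivity of the graphs.

The lower bounds of \cite{Scaman,KGRG} count how often information must cross
the network. They place no demand on what a method does when the network differs
from the one it was tuned for. The work closest to ours comes from control
theory. Sundararajan, Van Scoy and Lessard \cite{SVL} study methods with constant
coefficients and one gradient per round. Their Proposition 8 gives a lower bound
of order $\kappa+\chi$ for functions with sector-bounded gradients, and they
exhibit a sequence of graphs on which NIDS is unstable. Limits on rates are
studied through Nevanlinna--Pick interpolation in \cite{ZWLCG}. For centralized
methods, conflicts between acceleration and stability appear in \cite{DGN,AK}.

\subsection{Distributed Dykstra's algorithm}

Dykstra's algorithm \cite{Dykstra} is block coordinate ascent on a dual problem
\cite{Han}. Pang \cite{PangDist} applied it to \eqref{eq:primal}, with proximal
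steps at the nodes and averages along the edges. No step decreases the dual
objective, so there is no parameter to adjust when the graph or the order of the
steps changes.

\subsubsection{Convergence rates}

In \cite{PangRates}, Pang proved linear convergence for smooth functions, and an
$O(1/k)$ rate for smooth and proximable functions when a dual solution exists and
the dual iterates are bounded. His aim was to compare the algorithm with other
distributed methods. On a gossip matrix the two rates are
$e^{-k/(\kappa\chi)}$ and $\chi/k$ for the squared error (Proposition
\ref{prop:upper}). Thus the factor $\sqrt{\kappa\chi}$ of the accelerated methods
is squared. This leads us to ask:
\begin{equation}
\begin{array}{l}
\mbox{Can a method tolerate asynchrony as Dykstra's algorithm does,}\\
\mbox{and still be faster when the network is synchronous?}
\end{array}\label{eq:question}
\end{equation}

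\subsection{Contributions of this paper}

We study \eqref{eq:question} for linear methods (Definition \ref{def:linear}).
Their coefficients are chosen in advance and are the same at every node. They may
depend on time and on the synchronous network for which the method is intended.
The \emph{amplification} $A_{k}\geq1$ is the largest ratio of output to data after
$k$ rounds, over a class of quadratic problems and over three-step schedules on
all node sets. Dykstra's algorithm has $A_{k}=1$.

In Section \ref{sec:diffusive}, we show that a stable linear method moves
information only as fast as a random walk. On a lazy gossip matrix, the influence
of the data at distance $\Delta$ is at most $A_{k}e^{-\Delta^{2}/(8k)}$.

In Section \ref{sec:smooth}, we prove our main result. Suppose a lazy gossip
matrix has two sets of $an$ nodes at distance $\Delta$, and that
$a(\kappa-1)\geq1$ and $\epsilon<a/8$. Then every linear method with accuracy
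$\epsilon$ after $k$ rounds satisfies
\[
k\log\frac{2A_{k}}{\epsilon}\ \geq\ \frac{a(\kappa-1)\Delta^{2}}{24}\,
\log^{2}\frac{a}{8\epsilon}.
\]
On a path, $\Delta^{2}$ is of order $\chi$, and we show that the inequality is
sharp up to a constant. There, a linear method with bounded amplification is at
most a constant factor faster than the guarantee for Dykstra's algorithm, and an
optimally accelerated one has amplification exponential in $k$. We prove a similar
inequality in terms of $\chi$ for vertex-transitive gossip matrices, unless
$A_{k}$ is exponentially large in $\sqrt{\kappa}$. For the asymptotic rate, no
uniform bound is needed. Suppose a linear method merely has bounded outputs for
each problem and each fixed positive doubly stochastic matrix. Then its exponent
of linear convergence on paths and on vertex-transitive gossip matrices is
$O(1/(\kappa\chi))$ for $\kappa\geq17$. We are not aware of a published lower
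bound of order $\kappa\chi$ for such a class of methods.

In Section \ref{sec:prox}, we show that on paths the rate $\chi/k$ for proximable
functions is optimal among linear methods of bounded amplification. In Section
\ref{sec:adaptive}, we extend the vertex-transitive bound, with a logarithmic loss,
to methods whose coefficients depend continuously on inner products of the
iterates. There $A_{k}$ is replaced by a Lipschitz constant over all doubly
stochastic schedules.

Several ideas are borrowed. The bound in Section \ref{sec:diffusive} is modeled on
the Carne--Varopoulos bound for Markov chains \cite{Carne,Varopoulos}, and we use
Davies's exponential weights \cite{Davies}. Our first hard problem is a
two-dimensional form of those in \cite{AS15,Scaman}. Polynomial approximation is
used for lower bounds on methods with preassigned coefficients in \cite{AS16}.
Tradeoffs of the same shape between the degree and the weight of a polynomial occur
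in learning theory \cite{STT}. The new step is that stability under asynchrony
controls a method at \emph{complex} matrices, with a loss of only second order.

\subsection{Notation}

Bold letters such as $\x=(x_{i})_{i\in V}$ denote elements of $[\R^{m}]^{V}$ with
the Euclidean norm, and $W\x$ means $(W\otimes I)\x$. The solution of
\eqref{eq:primal} is $x^{*}$, and $\x^{*}=(x^{*},\dots,x^{*})$. Matrices carry the
operator norm, and $T^{\dagger}$ is the adjoint of $T$. A \emph{projection} is
always orthogonal. We identify $\CC^{d}$ with $\R^{2d}$, so a complex projection
is also a real one. The unitary group $\mathrm{U}(d)$ carries its Haar probability
measure. We write
$\Omega=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, so that
$e^{\theta\Omega}$ is the rotation by $\theta$.

\section{Algorithm statement and preliminaries}

This section fixes the model and records the upper bounds, which are standard. We
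state Dykstra's algorithm in rounds, with every $f_{i}$ treated as proximable.

\begin{alg}\label{alg:Dyk}
(Distributed Dykstra's algorithm) Let $\vv^{0}=\xb$. For $t=0,1,\dots$, let
\[
x_{i}^{t}=\prox_{f_{i}}(v_{i}^{t})\mbox{ for all }i\in V,\qquad
\vv^{t+1}=\vv^{t}-\x^{t}+W_{t+1}\x^{t}.
\]
\end{alg}

The dual variable of node $i$ is $v_{i}-x_{i}$, and it is unchanged while $\x$ is
averaged. When each $W_{t}$ is a product of matching matrices, this is the
algorithm of \cite{PangDist,PangRates}. It is also a weighted gradient method, as
in \cite{XB}, for
\[
\Psi(\vv):=\sum_{i\in V}\big(\tfrac12\|\cdot\|^{2}+f_{i}\big)^{*}(v_{i}),
\]
whose gradient $(\prox_{f_{i}}(v_{i}))_{i\in V}$ is $1$-Lipschitz. A \emph{dual
solution} is a vector $\vv^{*}$ with $v_{i}^{*}-x^{*}\in\partial f_{i}(x^{*})$ and
$\sum_{i}v_{i}^{*}=\sum_{i}\bar{x}_{i}$.

\begin{prop}\label{prop:upper}
(Upper bounds) In Algorithm \ref{alg:Dyk}, $\Psi(\vv^{t})$ is nonincreasing for
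all doubly stochastic $W_{t}$. If the algorithm runs on a gossip matrix and a dual
solution exists, then
\begin{equation}
\|\x^{k}-\x^{*}\|^{2}\leq\frac{\chi}{k}\|\xb-\vv^{*}\|^{2}.\label{eq:upper-sub}
\end{equation}
If moreover each $\nabla f_{i}$ is $(\kappa-1)$-Lipschitz, then
\begin{equation}
\|\x^{k}-\x^{*}\|^{2}\leq2e^{-k/(\kappa\chi)}[\Psi(\xb)-\Psi(\vv^{*})].
\label{eq:upper-lin}
\end{equation}
\end{prop}

\begin{proof}
The descent lemma gives
\begin{equation}
\Psi(\vv^{t+1})\leq\Psi(\vv^{t})+\tfrac12\|W_{t+1}\x^{t}\|^{2}-\tfrac12\|\x^{t}\|^{2}
\leq\Psi(\vv^{t}).\label{eq:descent}
\end{equation}
The iterates lie in the affine space $\{\vv:\sum_{i}v_{i}=\sum_{i}\bar{x}_{i}\}$, to
which $\nabla\Psi(\vv^{*})=\x^{*}$ is normal. So $\vv^{*}$ minimizes $\Psi$ on this
space, and smoothness gives
$\frac12\|\x^{k}-\x^{*}\|^{2}\leq\Psi(\vv^{k})-\Psi(\vv^{*})$.

On a gossip matrix $W$, the algorithm is gradient descent with unit step, started
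at $0$, on the $1$-smooth function
$\mathbf{u}\mapsto\Psi(\xb+(I-W)^{1/2}\mathbf{u})$. This function has a minimizer
with $\|\mathbf{u}^{*}\|^{2}\leq\chi\|\xb-\vv^{*}\|^{2}$. The usual bound
$\|\mathbf{u}^{*}\|^{2}/(2k)$ on the gap \cite{BT} gives \eqref{eq:upper-sub}.

In the smooth case $\Psi$ is $1/\kappa$-strongly convex. Let $d_{t}$ be the distance
from $\x^{t}$ to the vectors with equal components. Then
$\Psi(\vv^{t})-\Psi(\vv^{*})\leq\kappa d_{t}^{2}/2$, while the decrease in
\eqref{eq:descent} is at least $d_{t}^{2}/(2\chi)$. This gives \eqref{eq:upper-lin}.
\end{proof}

Our lower bounds use only the following problems.

\begin{defn}
(Test problems) For $\kappa>1$, the class $\Pk$ consists of the problems
\eqref{eq:primal}, in any dimension, with
$f_{i}(x)=\frac{\kappa-1}{2}\|E_{i}x\|^{2}$ for projections $E_{i}$. We write
$\E=\diag(E_{i})$ and $\Lambda=I+(\kappa-1)\E$.
\end{defn}

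For a problem in $\Pk$ we have $\vv^{*}=\Lambda\x^{*}$ and
$\Psi(\vv)=\frac12|\vv|^{2}$, where $|\vv|^{2}:=\langle\vv,\Lambda^{-1}\vv\rangle$.
Note that $\|\Lambda^{-1}\vv\|\leq|\vv|\leq\|\vv\|\leq\sqrt{\kappa}|\vv|$. Since
$\langle\x^{*},\xb-\vv^{*}\rangle=0$, we have
$|\vv^{*}|^{2}+|\xb-\vv^{*}|^{2}=|\xb|^{2}$. Hence
\begin{equation}
\|\x^{*}\|\leq\|\xb\|,\qquad|\xb-\vv^{*}|\leq\|\xb\|,\qquad
\|\xb-\vv^{*}\|^{2}\leq\kappa\|\xb\|^{2}.\label{eq:norms}
\end{equation}

\begin{defn}\label{def:linear}
(Linear methods) In a \emph{linear method}, each node holds a finite list of vectors
in $\R^{m}$, whose length may depend on $t$. On problems in $\Pk$, the lists
$\mathbf{s}^{t}$ and the outputs $\x^{t}$ satisfy
\begin{equation}
\mathbf{s}^{0}=B_{0}\xb,\qquad
\mathbf{s}^{t}=B_{t}\mathbf{s}^{t-1}+B_{t}'W_{t}\mathbf{s}^{t-1},\qquad
\x^{t}=C_{t}\mathbf{s}^{t}.\label{eq:linear}
\end{equation}
Here $W_{t}$ acts on each entry of the list, and $B_{t}$, $B_{t}'$ and $C_{t}$ are
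matrices with entries of the form $\alpha I+\beta\E$. The real numbers $\alpha$ and
$\beta$ are the \emph{coefficients}. They may be chosen with knowledge of $\kappa$,
of the number of rounds and of an intended network. The same coefficients are then
used for all problems, node sets and schedules.
\end{defn}

Every function of $\Lambda$ has the form $\alpha I+\beta\E$, and $\xb$ can be kept in
the list. So \eqref{eq:linear} allows any number of gradient steps, proximal steps and
gradients of conjugates in each round. It covers Algorithm \ref{alg:Dyk} and the
methods of \cite{Scaman,KSR,NIDS,DIGing,KGRG,SVL} with preassigned parameters and a
zero starting point, when each multiplication by the network counts as a round.

\begin{defn}
(Accuracy and amplification) A method has \emph{accuracy $\epsilon$ on $W$ after $k$
rounds} if, when it runs on $W$, we have $\|\x^{k}-\x^{*}\|\leq\epsilon\|\xb\|$ for
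all problems in $\Pk$. The \emph{amplification} $A_{k}$ of a linear method is the
least $A\geq1$ such that $\|\x^{k}\|\leq A\|\xb\|$ for all finite node sets, all
three-step schedules and all problems in $\Pk$.
\end{defn}

A bound on $A_{k}$ does not ask for any progress under asynchrony. It asks only that
the output not blow up. By Proposition \ref{prop:upper}, Algorithm \ref{alg:Dyk} has
$\|\x^{k}\|\leq|\vv^{k}|\leq|\xb|$. So it has
\begin{equation}
A_{k}=1\quad\mbox{and accuracy}\quad e^{-k/(2\kappa\chi)}.\label{eq:Dyk-values}
\end{equation}

Unrolling \eqref{eq:linear} gives $\x^{k}=\Phi_{k}(\E;W_{1},\dots,W_{k})\xb$. Here
$\Phi_{k}$ is a real polynomial in noncommuting variables, and each $W_{t}$ occurs at
most once in each monomial. We may evaluate $\Phi_{k}$ at any complex square matrices
of equal size, and we write $\Phi_{k}(E;K)$ for $\Phi_{k}(E;K,\dots,K)$. Two properties
will be used repeatedly.
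\begin{enumerate}
\item[(P1)] $\Phi_{k}(E;K_{1},\dots,K_{k})$ is affine in each $K_{t}$.
\item[(P2)] If $E'T=TE$ and $K'T=TK$, then $\Phi_{k}(E';K')T=T\Phi_{k}(E;K)$.
\end{enumerate}

\section{\label{sec:diffusive}Diffusive propagation when the method is stable}

Throughout this section we fix a linear method. We first show that pairwise averaging
can imitate arbitrary projections. The passage from a measure to an integer solution in
the proof is a known way of building finite models; see \cite{Bowen}.

\begin{lem}\label{lem:matchings}
Let $E$ be a projection on $\CC^{d}$, and let each of $K_{1},\dots,K_{k}$ be a product
of three projections on $\CC^{d}$. Then $\|\Phi_{k}(E;K_{1},\dots,K_{k})\|\leq A_{k}$.
\end{lem}

\begin{proof}
Let $P_{1},\dots,P_{3k}$ be the projections that occur. Each $R_{j}:=2P_{j}-I$ is
unitary, and $R_{j}^{2}=I$. Fix $\eta>0$ and partition $\mathrm{U}(d)$ into finitely
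many Borel cells of diameter at most $\eta$. Let $\mu(C)$ be the measure of the cell
$C$, and let $\mu_{j}(C,C')$ be the measure of $\{g\in C:gR_{j}\in C'\}$. By invariance
of the measure,
\[
\mu_{j}(C,C')=\mu_{j}(C',C)\quad\mbox{and}\quad\sum_{C'}\mu_{j}(C,C')=\mu(C).
\]
Regard these as linear equations in the unknowns $\mu(C)$ and $\mu_{j}(C,C')$, and add
the equations saying that those which vanish are zero. The system is homogeneous with
integer coefficients, so its rational solutions are dense in its real solutions. Hence
it has a solution $n(C)$, $n_{j}(C,C')$ in nonnegative even integers with the same
support.

Create $n(C)$ nodes for each cell $C$, and give each such node $i$ a unitary
$g_{i}\in C$. Let $n$ be the total number of nodes. For each $j$, split the nodes of $C$
into groups $(C,C')$ of sizes $n_{j}(C,C')$. Pair the group $(C,C')$ with the group
$(C',C)$ if $C\neq C'$, and pair the group $(C,C)$ within itself. Let $M_{j}$ be the
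resulting matching matrix. If a node $i$ of $C$ is paired with a node $i'$ of $C'$, then
some $g\in C$ has $gR_{j}\in C'$. So $\|g_{i'}-g_{i}R_{j}\|\leq2\eta$.

Let $E_{i}=g_{i}Eg_{i}^{\dagger}$, and define the isometry $Uv=n^{-1/2}(g_{i}v)_{i}$.
Then
\[
\E U=UE\quad\mbox{and}\quad\|M_{j}U-UP_{j}\|\leq\eta.
\]
Replace each $P_{j}$ in $K_{t}$ by $M_{j}$ to get a three-step schedule
$W_{1},\dots,W_{k}$. All of these matrices are contractions, so
\[
\|\Phi_{k}(\E;W_{1},\dots,W_{k})U-U\Phi_{k}(E;K_{1},\dots,K_{k})\|\leq3kc\eta,
\]
where $c$ is the sum of the absolute values of the coefficients of the polynomial
$\Phi_{k}$. The first term has norm at most $A_{k}$. Let $\eta\to0$.
\end{proof}

Suppose $K=\sum_{j}c_{j}K_{j}$, where $\sum_{j}c_{j}=1$ and each $K_{j}$ is a product of
three projections. Expanding by (P1) and using Lemma \ref{lem:matchings} gives
\begin{equation}
\|\Phi_{k}(E;K)\|\leq A_{k}\Big(\sum_{j}|c_{j}|\Big)^{k}.\label{eq:affine}
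\end{equation}
We shall combine this with a simple identity. An idempotent $\Pi$ of rank one has the
form $uv^{\dagger}/(v^{\dagger}u)$ for unit vectors $u$ and $v$, and
$\|\Pi\|=1/|v^{\dagger}u|$. Therefore
\begin{equation}
\Pi=\|\Pi\|^{2}(uu^{\dagger})(vv^{\dagger}).\label{eq:oblique}
\end{equation}

In the next lemma, the matrix $W$ is perturbed to first order in $\sigma$, but the loss
in each round is of second order.

\begin{lem}\label{lem:tilt}
Let $W$ be a lazy gossip matrix, and let $h:V\to\mathbb{Z}$ satisfy
$|h_{i}-h_{j}|\leq1$ whenever $W_{ij}>0$. Let $Z$ be a normal matrix on $\CC^{m}$, each
of whose eigenvalues has real part $\sigma$ or $-\sigma$. Let $K$ be the block matrix
with blocks $K_{ij}=W_{ij}e^{(h_{i}-h_{j})Z}$. Then for every projection $\E$ on
$[\CC^{m}]^{V}$,
\[
\|K\|\leq\cosh\sigma\quad\mbox{and}\quad\|\Phi_{k}(\E;K)\|\leq A_{k}e^{2k\sigma^{2}}.
\]
\end{lem}

\begin{proof}
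The matrix $M=2W-I$ is symmetric and stochastic. Let $H$ be the orthogonal sum of one
copy of $\CC^{m}$ for each ordered pair $(i,j)$ with $M_{ij}>0$. Define an isometry
$T:[\CC^{m}]^{V}\to H$ and an operator $\Pi$ on $H$ by
\[
(T\x)_{ij}=\sqrt{M_{ij}}\,x_{i},\qquad
(\Pi y)_{ij}=\tfrac12\big(y_{ij}+e^{(h_{i}-h_{j})Z}y_{ji}\big).
\]
Then $T^{\dagger}\Pi T=K$.

In an orthonormal eigenbasis of $Z$, the operator $\Pi$ is an orthogonal sum of blocks
$(1)$, coming from $i=j$, and blocks
$\frac12\left(\begin{smallmatrix}1&c\\1/c&1\end{smallmatrix}\right)$ with
$|c|\in\{1,e^{\sigma},e^{-\sigma}\}$. The blocks $(1)$ and those with $|c|=1$ are
projections. The others are idempotents of rank one and norm $\cosh\sigma$. So
$\|K\|\leq\cosh\sigma$. Moreover,
\[
\Pi=(\cosh^{2}\sigma)P_{1}P_{2}-(\sinh^{2}\sigma)P_{3}
\]
for projections $P_{1}$, $P_{2}$ and $P_{3}$. Indeed, on a block that is a projection we
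let all three equal that block. On the other blocks we use \eqref{eq:oblique} and let
$P_{3}=0$.

Both $N=TT^{\dagger}$ and $\hat{E}=T\E T^{\dagger}$ are projections, with $N\Pi T=TK$ and
$\hat{E}T=T\E$. By (P2) and \eqref{eq:affine},
\[
\|\Phi_{k}(\E;K)\|\leq\|\Phi_{k}(\hat{E};N\Pi)\|\leq A_{k}(\cosh2\sigma)^{k}
\leq A_{k}e^{2k\sigma^{2}}.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:gauss}
(Diffusive propagation) Let a linear method run on a lazy gossip matrix, for a problem
in $\Pk$ with $\bar{x}_{i}=0$ outside a nonempty set $S$. Then for all positive integers
$k$ and $\Delta$,
\[
\Big(\sum_{i:\,\dist(i,S)\geq\Delta}\|x_{i}^{k}\|^{2}\Big)^{1/2}
\leq A_{k}e^{-\Delta^{2}/(8k)}\|\xb\|.
\]
\end{thm}

\begin{proof}
Apply Lemma \ref{lem:tilt} with $h_{i}=\dist(i,S)$ and $Z=\sigma I$, where $\sigma>0$.
The matrix $D=\diag(e^{\sigma h_{i}}I)$ commutes with $\E$, fixes $\xb$, and satisfies
$KD=DW$. By (P2), $D\x^{k}=\Phi_{k}(\E;K)\xb$. So the left hand side is at most
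$A_{k}e^{2k\sigma^{2}-\sigma\Delta}\|\xb\|$. Take $\sigma=\Delta/(4k)$.
\end{proof}

Thus one crossing of the network costs a stable method about $\Delta^{2}$ rounds. The
problems in \cite{Scaman} need about $\sqrt{\kappa}$ crossings, which suggests a bound of
order $\sqrt{\kappa}\Delta^{2}$. The true order is $\kappa\Delta^{2}$. To get it, we apply
Lemma \ref{lem:tilt} to a rotation through a complex angle.

\section{\label{sec:smooth}Speed and stability when all functions are smooth}

\subsection{An approximation lemma}

Our hard problems depend on an angle $\theta$. Their solution has a pole near the real
axis, while the output of a linear method is entire in $\theta$. An accurate output must
therefore grow quickly away from the axis.

\begin{lem}\label{lem:lines}
Let $g^{*}(\theta)=\alpha+\beta/(1+\nu\sin^{2}\theta)$, where $\beta,\nu>0$ and
$|g^{*}|\leq1$ on $\R$. Let $0<\epsilon<\beta':=\frac{\beta\nu}{4(1+\nu)}$. Let $g$ be
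entire and $\pi$-periodic, with $|g-g^{*}|\leq\epsilon$ on $\R$. If $s>0$, $M\geq1$ and
$|g|\leq M$ on the line $\im\theta=s$, then
\[
s\sqrt{\nu}\,\log(\beta'/\epsilon)\leq\log(2M/\epsilon).
\]
\end{lem}

\begin{proof}
Define $s_{0}$ by $\sinh s_{0}=1/\sqrt{\nu}$, so that $s_{0}\leq1/\sqrt{\nu}$. Let
$q=e^{-2s_{0}}$ and $\xi=e^{2\mathrm{i}\theta}$. Then
\[
1+\nu\sin^{2}\theta=\frac{(1-q\xi)(\xi-q)}{(1-q)^{2}\xi}.
\]
The function $\omega=(\xi-q)/(1-q\xi)$ has modulus $1$ for $|\xi|=1$ and modulus at most
$1$ for $|\xi|\leq1$. The product
\[
g^{*}\omega=\alpha\omega+\beta\frac{(1-q)^{2}\xi}{(1-q\xi)^{2}}
\]
is holomorphic for $|\xi|\leq1$, so it has modulus at most $1$ there. Its value at $\xi=q$
is $\beta q/(1+q)^{2}=\beta'$. In particular $\beta'\leq1$, which proves the lemma when
$s\leq s_{0}$.

Now let $s>s_{0}$. The function $(g-g^{*})\omega$ is holomorphic and bounded on the strip
$0\leq\im\theta\leq s$. Its modulus is at most $\epsilon$ on the lower edge and at most $2M$
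on the upper edge, and equals $\beta'$ at $\theta=\mathrm{i}s_{0}$. Hadamard's three lines
theorem gives $\log(\beta'/\epsilon)\leq(s_{0}/s)\log(2M/\epsilon)$.
\end{proof}

\subsection{The lower bounds}

\begin{assumption}\label{assu:sets}
$W$ is a lazy gossip matrix on $n$ nodes. There are sets $S,S'\subset V$ with
$|S|=|S'|=an>0$, whose distance in the graph of $W$ is at least the positive integer
$\Delta$.
\end{assumption}

\begin{thm}\label{thm:main}
(Tradeoff on lazy networks) Suppose Assumption \ref{assu:sets} holds, $a(\kappa-1)\geq1$
and $0<\epsilon<a/8$. If a linear method has accuracy $\epsilon$ on $W$ after $k\geq1$
rounds, then
\[
k\log\frac{2A_{k}}{\epsilon}\ \geq\ \frac{a(\kappa-1)\Delta^{2}}{24}\,
\log^{2}\frac{a}{8\epsilon}.
\]
\end{thm}

\begin{proof}
Let $m=2$. For real $\theta$, define $\E(\theta)$ by
\[
E_{i}=e_{2}e_{2}^{T}\mbox{ on }S,\qquad
E_{i}=e^{\theta\Omega}e_{2}e_{2}^{T}e^{-\theta\Omega}\mbox{ on }S',\qquad
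E_{i}=0\mbox{ elsewhere}.
\]
Let $\bar{x}_{i}=e_{1}/\sqrt{an}$ on $S$ and $\bar{x}_{i}=0$ elsewhere, so that
$\|\xb\|=1$. Put $g(\theta)=\langle\xb,\x^{k}\rangle$ and
$g^{*}(\theta)=\langle\xb,\x^{*}\rangle$. Both are $\pi$-periodic. On $\R$ we have
$|g-g^{*}|\leq\epsilon$, and $|g^{*}|\leq1$ by \eqref{eq:norms}.

We first compute $g^{*}$. With $b=a(\kappa-1)\geq1$, the Hessian of \eqref{eq:primal} is
\[
n\begin{pmatrix}1+b\sin^{2}\theta&-b\sin\theta\cos\theta\\
-b\sin\theta\cos\theta&1+b+b\cos^{2}\theta\end{pmatrix}.
\]
The value $g^{*}(\theta)$ is $an$ times the first diagonal entry of its inverse. So
\[
g^{*}(\theta)=a\,\frac{1+2b-b\sin^{2}\theta}{1+2b+b^{2}\sin^{2}\theta}
=-\frac{a}{b}+\frac{a(1+b)/b}{1+\nu\sin^{2}\theta},\qquad
\nu=\frac{b^{2}}{1+2b}\geq\frac{b}{3}.
\]
The constant in Lemma \ref{lem:lines} is $\beta'=\frac{ab}{4(1+b)}\geq\frac{a}{8}$.

Next, we move the dependence on $\theta$ from the functions to the network. Let
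$h_{i}=\min\{\dist(i,S),\Delta\}$ and $G=\diag(e^{h_{i}\theta\Omega/\Delta})$. For real
$\theta$, the matrix $G$ is orthogonal, $G\xb=\xb$ and $\E(\theta)=G\E(0)G^{-1}$. By (P2),
\begin{equation}
g(\theta)=\xb^{T}\Phi_{k}(\E(0);K(\theta))\xb,\qquad K(\theta):=G^{-1}WG.\label{eq:g-lazy}
\end{equation}
This formula extends $g$ to an entire function, which is again $\pi$-periodic. The matrix
$K(\theta)$ is the one in Lemma \ref{lem:tilt} for $Z=-\theta\Omega/\Delta$. This $Z$ is
normal, and its eigenvalues have real parts $\pm s/\Delta$ when $\im\theta=s$. On that line
we therefore have
\begin{equation}
\|K(\theta)\|\leq\cosh(s/\Delta)\quad\mbox{and}\quad
|g(\theta)|\leq A_{k}e^{2ks^{2}/\Delta^{2}}.\label{eq:growth-lazy}
\end{equation}
Let $\ell=\log\frac{a}{8\epsilon}$. Lemma \ref{lem:lines} gives
\[
s\sqrt{\nu}\,\ell-2ks^{2}/\Delta^{2}\leq\log(2A_{k}/\epsilon)\quad\mbox{for all }s>0.
\]
The maximum of the left hand side is $\nu\Delta^{2}\ell^{2}/(8k)$, and $\nu\geq b/3$.
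\end{proof}

\begin{example}\label{exa:path}
(Paths) Let $n$ be a multiple of $4$, and let $W$ be the gossip matrix of the path with
weight $\frac14$ on each edge. Then $\chi=1/\sin^{2}\frac{\pi}{2n}\leq n^{2}$. The first and
last quarters of the path satisfy Assumption \ref{assu:sets} with $a=\frac14$ and
$\Delta=n/2$, so $\Delta^{2}\geq\chi/4$. For $\kappa\geq5$ and $\epsilon<1/32$, we get
\begin{equation}
k\log\frac{2A_{k}}{\epsilon}\ \geq\ \frac{(\kappa-1)\chi}{384}\log^{2}\frac{1}{32\epsilon}.
\label{eq:path}
\end{equation}
\end{example}

For networks with symmetry we can work with $\chi$ directly. The next result covers rings,
tori, hypercubes and exact averaging on the complete graph.

\begin{thm}\label{thm:transitive}
(Tradeoff on vertex-transitive networks) Let $W$ be a vertex-transitive gossip matrix,
$0<\epsilon<1/4$ and $\ell=\log\frac{1}{4\epsilon}$. If a linear method has accuracy
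$\epsilon$ on $W$ after $k$ rounds, then
\begin{equation}
\log\frac{2A_{k}}{\epsilon}>\frac{\sqrt{\kappa-1}}{4}\,\ell\qquad\mbox{or}\qquad
k\log\frac{2A_{k}}{\epsilon}\geq\frac{(\kappa-1)\chi}{48}\,\ell^{2}.\label{eq:transitive}
\end{equation}
\end{thm}

\begin{proof}
Let $\delta=1/\chi\in(0,1]$ and $\nu=\kappa-1$. Let $P$ be the projection of $\R^{V}$ onto
the eigenspace of $W$ for $1-\delta$. It commutes with the permutations that preserve $W$,
so $\|Pe_{i}\|$ does not depend on $i$. The unit vectors $\phi_{i}=Pe_{i}/\|Pe_{i}\|$
therefore satisfy $\sum_{i}\phi_{i}=0$ and $\sum_{j}W_{ij}\phi_{j}=(1-\delta)\phi_{i}$.

Define isometries $U_{i}:\R^{2}\to\R\times\R^{V}$ by
$U_{i}(y_{1},y_{2})=(y_{1},y_{2}\phi_{i})$, and let $Uy=n^{-1/2}(U_{i}y)_{i}$. Then
$WU=U\diag(1,1-\delta)$. For real $\theta$, let
$E_{\theta}=e^{\theta\Omega}e_{2}e_{2}^{T}e^{-\theta\Omega}$, and consider the problem
\begin{equation}
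E_{i}=U_{i}E_{\theta}U_{i}^{T},\qquad\xb=Ue^{\theta\Omega}e_{1}.\label{eq:sym-problem}
\end{equation}
Here $\|\xb\|=1$ and $\E U=UE_{\theta}$. The components of $Uy$ sum to zero exactly when
$y_{1}=0$. The solution is characterized by the components of $\Lambda\x^{*}-\xb$ summing
to zero, so $\x^{*}=\frac{\cos\theta}{1+\nu\sin^{2}\theta}Ue_{1}$. Hence
\[
g^{*}(\theta):=\langle\xb,\x^{*}\rangle=\frac{\cos^{2}\theta}{1+\nu\sin^{2}\theta}
=-\frac1\nu+\frac{1+1/\nu}{1+\nu\sin^{2}\theta},
\]
for which $\beta'=1/4$. By (P2), with $w=(\cos\theta,-\sin\theta)^{T}$,
\begin{equation}
g(\theta):=\langle\xb,\x^{k}\rangle=e_{1}^{T}\Phi_{k}(e_{2}e_{2}^{T};K(\theta))e_{1},
\qquad K(\theta):=(1-\delta)I+\delta ww^{T}.\label{eq:g-sym}
\end{equation}
So $g$ is entire and $\pi$-periodic. The accuracy gives $|g-g^{*}|\leq\epsilon$ on $\R$, and
this is the only use that we make of it.

When $\im\theta=s$, the matrix $ww^{T}$ is an idempotent of rank one and norm
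$|\cos\theta|^{2}+|\sin\theta|^{2}=\cosh2s$. By \eqref{eq:oblique}, there are projections
$P_{1}$ and $P_{2}$ with
\[
K(\theta)=(1-\delta)I+\delta(\cosh^{2}2s)P_{1}P_{2}-\delta(\sinh^{2}2s)\cdot0.
\]
Since $I$ and $0$ are projections, \eqref{eq:affine} gives, for $0<s\leq\frac12$,
\[
|g(\theta)|\leq A_{k}(1+2\delta\sinh^{2}2s)^{k}\leq A_{k}e^{12k\delta s^{2}}.
\]
Let $L=\log(2A_{k}/\epsilon)$. If the first alternative in \eqref{eq:transitive} fails, then
$s:=2L/(\sqrt{\nu}\ell)\leq\frac12$. Lemma \ref{lem:lines} now gives
$2L\leq L+48k\delta L^{2}/(\nu\ell^{2})$, which is the second alternative.
\end{proof}

\subsection{Sharpness}

We match the lower bound by applying Chebyshev semi-iteration \cite{GV} to blocks of rounds
of Dykstra's algorithm.

\begin{prop}\label{prop:sharp}
Let $W$ be a gossip matrix, and let $j\geq1$ and $1\leq p\leq\kappa\chi$ be integers. There
is a linear method that, after $k=jp$ rounds, has $A_{k}\leq14^{j}$ and accuracy
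$\epsilon=2\exp(-j\sqrt{p/(\kappa\chi)})$ on $W$. In particular,
\[
k=\sqrt{p\kappa\chi}\,\log\frac{2}{\epsilon}\qquad\mbox{and}\qquad
k\log\frac{2A_{k}}{\epsilon}\leq4\kappa\chi\log^{2}\frac{2}{\epsilon}.
\]
\end{prop}

\begin{proof}
Let $u=\sqrt{p/(\kappa\chi)}\leq1$ and $\tau=e^{-u^{2}}$. Let $D_{i}$ be the product of the
maps $I-(I-W_{t})\Lambda^{-1}$ over the $i$-th block of $p$ rounds. This is what Algorithm
\ref{alg:Dyk} does to $\vv$ in that block. With $T_{j}$ the Chebyshev polynomial, put
\[
\w^{0}=\xb,\qquad\w^{1}=(\tfrac{2}{\tau}D_{1}-I)\w^{0},\qquad
\w^{i+1}=2(\tfrac{2}{\tau}D_{i+1}-I)\w^{i}-\w^{i-1},
\]
and output $\x^{k}=\Lambda^{-1}\w^{j}/T_{j}(\frac{2}{\tau}-1)$. Since
$\frac2\tau-1\geq1+2u^{2}\geq\cosh u$, the denominator is at least $\cosh ju$.

For every schedule, \eqref{eq:descent} shows that $D_{i}$ is a contraction for $|\cdot|$. As
$2(\frac2\tau+1)<13$, induction gives $|\w^{i}|\leq14^{i}|\xb|$. So $A_{k}\leq14^{j}$.

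On $W$, the map $I-(I-W)\Lambda^{-1}$ is self-adjoint for $|\cdot|$ and fixes $\vv^{*}$. The
range of $I-W$ is invariant and contains $\xb-\vv^{*}$. On this range the map is similar to
$I-(I-W)^{1/2}\Lambda^{-1}(I-W)^{1/2}$, so its eigenvalues there lie in
$[0,1-\frac{1}{\kappa\chi}]$. Those of $D_{i}$ thus lie in $[0,\tau]$. Since $|T_{j}|\leq1$ on
$[-1,1]$, \eqref{eq:norms} gives
\[
\|\x^{k}-\x^{*}\|\leq\frac{|\xb-\vv^{*}|}{\cosh ju}\leq\epsilon\|\xb\|.
\]
Finally, $\log(2/\epsilon)=ju$ and $\log(2A_{k}/\epsilon)\leq j(\log14+1)\leq4j$.
\end{proof}

As $p$ runs from $1$ to $\kappa\chi$, the number of rounds runs from that of the accelerated
methods to that of Dykstra's algorithm. So for small $\epsilon$, \eqref{eq:path} is sharp up to
a constant in this whole range.

\subsection{The linear rate without a uniform bound on the amplification}

A method may converge on every fixed network, with constants that deteriorate from one network
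to the next. We now show that this does not help the asymptotic rate. We need two published
results.
\begin{itemize}
\item (Seymour and Zaslavsky \cite{SZ}) Let a path-connected space carry a Borel probability
measure of full support. Given finitely many continuous integrable functions, there is a finite
set on which the average of each function equals its integral.
\item (Hartogs's lemma; see \cite[Chapter 2]{Klimek}) Let $u_{k}$ be subharmonic functions on an
open set of $\R^{N}$ that are locally uniformly bounded above, with $\limsup_{k}u_{k}\leq0$ at
each point. Then $\limsup_{k}\sup_{Q}u_{k}\leq0$ for every compact subset $Q$.
\end{itemize}

\begin{lem}\label{lem:exact}
Let $E$ be a projection on $\CC^{d}$ and let $\|K\|<1$. There are a finite node set, a doubly
stochastic matrix $W'$ with positive entries, projections $E_{i}$ and an isometry $U$ such that
$W'U=UK$ and $\E U=UE$.
\end{lem}

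\begin{proof}
Consider the matrices $\int q(g)g\,dg$, where $q$ is a strictly positive probability density on
$\mathrm{U}(d)$ that is a polynomial in the real and imaginary parts of the entries. They form a
convex set. By the Stone--Weierstrass theorem its closure contains $\mathrm{U}(d)$, and hence the
closed unit ball, which is the convex hull of $\mathrm{U}(d)$. A convex set in finite dimensions
contains the interior of its closure. So $K=\int q(g)g\,dg$ for some such $q$.

By \cite{SZ}, there is a finite set $V'\subset\mathrm{U}(d)$ on which every polynomial of degree
at most $\deg q+1$ has average equal to its integral. Let $W'_{gh}=q(g^{\dagger}h)/|V'|$ for
$g,h\in V'$. By invariance of the measure, $W'$ is doubly stochastic and $\sum_{h}W'_{gh}h=gK$.
Take $E_{g}=gEg^{\dagger}$ and $Uv=|V'|^{-1/2}(gv)_{g}$.
\end{proof}

\begin{thm}\label{thm:rate}
(Linear rates) Suppose a linear method has bounded outputs $\{\x^{k}\}_{k}$ for each problem in
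$\Pk$ and each fixed doubly stochastic matrix with positive entries, of any size. Suppose it has
accuracy $Ce^{-rk}$ on $W$ after $k$ rounds for all $k$, where $C,r>0$.
\begin{enumerate}
\item If Assumption \ref{assu:sets} holds and $a(\kappa-1)\geq1$, then
$r\leq\frac{6}{a(\kappa-1)\Delta^{2}}$.
\item If $W$ is a vertex-transitive gossip matrix and $\kappa\geq17$, then
$r\leq\frac{9}{(\kappa-1)\chi}$.
\end{enumerate}
\end{thm}

\begin{proof}
Both \eqref{eq:g-lazy} and \eqref{eq:g-sym} have the form $g(\theta)=F_{k}(K(\theta))$, where
$F_{k}(K)=y^{T}\Phi_{k}(E;K)y$ for a fixed projection $E$ and a fixed real unit vector $y$. The
function $F_{k}$ is a polynomial of degree at most $k$ in the entries of $K$. By Lemma
\ref{lem:exact} and (P2), $\sup_{k}|F_{k}(K)|<\infty$ whenever $\|K\|<1$.

The maximum principle on complex lines through a matrix $K_{0}$ gives
\begin{equation}
|F_{k}(K)|\leq\max\{1,\|K-K_{0}\|/\rho\}^{k}\sup_{\|K'-K_{0}\|\leq\rho}|F_{k}(K')|.
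\label{eq:walsh}
\end{equation}
By Baire's theorem, the $F_{k}$ are uniformly bounded on some ball. By \eqref{eq:walsh}, the
subharmonic functions $\frac1k\log\max\{1,|F_{k}|\}$ are then locally uniformly bounded above.
They tend to $0$ on the open unit ball. Apply Hartogs's lemma on the ball of radius $\rho<1$, and
then \eqref{eq:walsh} with $K_{0}=0$. Since $\rho$ can be close to $1$, we get for each $\eta>0$
and all large $k$ that
\[
|F_{k}(K)|\leq e^{\eta k}\max\{1,\|K\|\}^{k}\quad\mbox{for all }K.
\]

Let $\nu$ be as in the proof of Theorem \ref{thm:main} or \ref{thm:transitive}, and let
$s=2/\sqrt{\nu}$. Let $\lambda\geq1$ bound $\|K(\theta)\|$ on the line $\im\theta=s$. Use Lemma
\ref{lem:lines} with $\epsilon=Ce^{-rk}$ and $M=e^{\eta k}\lambda^{k}$, and divide by $k$. Letting
$k\to\infty$ and then $\eta\to0$ gives $2r\leq r+\log\lambda$.

In case (1), \eqref{eq:growth-lazy} allows $\lambda=\cosh(s/\Delta)$. So
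$r\leq2/(\nu\Delta^{2})$, and $\nu\geq a(\kappa-1)/3$. In case (2), we can take
$\lambda=1+(\cosh2s-1)/\chi$. Since $2s=4/\sqrt{\kappa-1}\leq1$, we have
$\cosh2s-1\leq9/(\kappa-1)$.
\end{proof}

By \eqref{eq:descent} and \eqref{eq:Dyk-values}, Dykstra's algorithm satisfies the hypotheses with
$r=1/(2\kappa\chi)$. So in case (2) its exponent is optimal in this class within a factor of $20$.
On the paths of Example \ref{exa:path}, case (1) gives $r\leq96/((\kappa-1)\chi)$.

\section{\label{sec:prox}The $O(1/k)$ rate when the functions are proximable}

The bound \eqref{eq:upper-sub} involves no smoothness constant. A competing bound for proximable
functions must therefore hold on $\Pk$ for all $\kappa$ at once.

\begin{thm}\label{thm:prox}
Suppose Assumption \ref{assu:sets} holds and $k\geq\Delta^{2}$. Consider a method that acts on each
class $\Pk$, $\kappa>1$, as a linear method with $A_{k}\leq A$. Let $\gamma>0$, and suppose that on
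$W$ the method satisfies $\|\x^{k}-\x^{*}\|^{2}\leq\gamma\|\xb-\vv^{*}\|^{2}$ for all of these
problems. Then
\[
\gamma\ \geq\ \frac{a^{3}}{12100\log(44A/a)}\cdot\frac{\Delta^{2}}{k}.
\]
\end{thm}

\begin{proof}
Let $\epsilon=a/22$, $\kappa=\epsilon^{2}/\gamma$ and $L=\log(2A/\epsilon)\geq1$. Note that
$\log\frac{a}{8\epsilon}\geq1$. If $a(\kappa-1)\geq1$, then \eqref{eq:norms} shows that the method
has accuracy $\epsilon$ on $\Pk$. Theorem \ref{thm:main} then gives
\[
a(\kappa-1)\leq24kL/\Delta^{2}.
\]
This also holds if $a(\kappa-1)<1$, since $k\geq\Delta^{2}$. So $a\kappa\leq25kL/\Delta^{2}$.
Substituting this in $\gamma=\epsilon^{2}/\kappa$ gives the result.
\end{proof}

On the paths of Example \ref{exa:path}, this says that $\gamma\geq c\chi/(k\log2A)$ for
$k\geq n^{2}/4$, where $c>0$ is an absolute constant. Dykstra's algorithm has $A=1$ and
$\gamma=\chi/k$. As usual for such bounds, the hard problem depends on $k$.

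\section{\label{sec:adaptive}The tradeoff when the coefficients are adaptive}

Step sizes are often computed from norms, inner products and function values. The problems
\eqref{eq:sym-problem} look alike from all nodes, and this lets us treat such rules.

\begin{defn}
(Adaptive methods) An \emph{adaptive method} follows \eqref{eq:linear} with lists of preassigned
lengths, but each node $i$ computes its own coefficients. They are continuous functions of the
numbers $\langle u,u'\rangle$ and $\langle u,E_{i}u'\rangle$, where $u$ and $u'$ range over
$\bar{x}_{i}$ and the vectors that the node has held or received. The nodes may also share scalars
computed in this way, through $W_{t}$ or through means, minima and maxima over the network, and use
the results as further arguments. The rules are the same for all nodes, dimensions and networks.

The \emph{sensitivity} $L_{k}\in[1,\infty]$ is the least number that is at least $1$ and is a
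Lipschitz constant of $\xb\mapsto\x^{k}$ for all node sets, all $\E$ and all doubly stochastic
$W_{1},\dots,W_{k}$.
\end{defn}

Dykstra's algorithm has $L_{k}=1$.

\begin{thm}\label{thm:adaptive}
Let $W$ be a vertex-transitive gossip matrix. Suppose an adaptive method has $L_{k}<\infty$ and has
accuracy $\epsilon_{0}>0$ on $W$ after $k$ rounds. If
$\epsilon:=\kappa\sqrt{2k+3}\,\epsilon_{0}<1/4$, then \eqref{eq:transitive} holds with $L_{k}$ in
place of $A_{k}$.
\end{thm}

\begin{proof}
Let $N=2k+3$. Run the method on $W$ for the direct sum of the problems \eqref{eq:sym-problem} with
$\theta_{j}=\pi j/N$, $0\leq j<N$. Call this the reference run, and write $E_{i}$ and $\bar{x}_{i}$
for its data.

A permutation $\varrho$ that preserves $W$ acts orthogonally on $\R^{V}$ and sends $\phi_{i}$ to
$\phi_{\varrho(i)}$. So it induces an orthogonal map that sends the data of each node $i$ to the data
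of node $\varrho(i)$. By induction on the rounds, the same is true of all vectors held by the nodes.
Hence all nodes compute the same coefficients in the reference run. These coefficients define a
linear method, with polynomial $\Phi_{k}$ and amplification $A_{k}$.

\textbf{Claim 1:} For this linear method, the functions in the proof of Theorem \ref{thm:transitive}
satisfy $|g-g^{*}|\leq\epsilon$ on $\R$.

The data of the reference run have squared norm $N$, so
$\frac1N\sum_{j}|g(\theta_{j})-g^{*}(\theta_{j})|^{2}\leq\epsilon_{0}^{2}$. By \eqref{eq:g-sym}, the
function $(1+(\kappa-1)\sin^{2}\theta)(g-g^{*})$ is a trigonometric polynomial in $2\theta$ of degree
at most $k+1$. By the discrete Parseval identity, its $N$ coefficients have Euclidean norm at most
$\kappa\epsilon_{0}$. So its modulus is at most $\sqrt{N}\kappa\epsilon_{0}=\epsilon$, and the claim
follows.

\textbf{Claim 2:} $A_{k}\leq L_{k}$.

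Take a node set $V'$, a three-step schedule $W_{t}'$ on it, and a problem $(\E',\xb')$ in $\Pk$. Run
the adaptive method on $V\times V'$ with the matrices $W\otimes W_{t}'$. Give node $(i,i')$ the
projection $E_{i}\oplus E'_{i'}$ and the vector $(\bar{x}_{i},\eta\bar{x}'_{i'})$. When $\eta=0$, node
$(i,i')$ repeats the computations of node $i$ in the reference run, with zero second components. By
continuity and induction on the rounds, the coefficients of all nodes tend to those of the reference
run as $\eta\to0$. For given coefficients, the second components are linear in $\eta\xb'$. So the
second component of the output at $(i,i')$ is
\[
\eta\,[\Phi_{k}(\E';W_{1}',\dots,W_{k}')\xb']_{i'}+o(\eta).
\]
The data have moved by $|\eta|\sqrt{n}\|\xb'\|$. Letting $\eta\to0$ gives
$\|\Phi_{k}(\E';W_{1}',\dots,W_{k}')\xb'\|\leq L_{k}\|\xb'\|$, which proves the claim.

By Claim 1, the proof of Theorem \ref{thm:transitive} applies to the linear method. By Claim 2, we
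may replace $A_{k}$ by $L_{k}$ in its conclusion.
\end{proof}

\begin{rem}
(Sensitivity and divergence) For a linear method, a large $A_{k}$ means a large error on some problem.
For an adaptive method, a large $L_{k}$ means only that some small perturbation of the data is greatly
magnified. Theorem \ref{thm:adaptive} does not say that such a method diverges.
\end{rem}

\section{Conclusion}

For linear methods on paths and on vertex-transitive networks, the answer to \eqref{eq:question} is
negative in the worst case, up to constant factors, for large $\kappa$ and small $\epsilon$. On paths,
the product of the number of rounds and $\log(2A_{k}/\epsilon)$ has the exact order
$\kappa\chi\log^{2}(1/\epsilon)$. Dykstra's algorithm and Chebyshev acceleration are the two ends of
this tradeoff.

Our model treats the network as a black box that applies $W_{t}$. It does not include methods that keep
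a separate state for each edge, use the identities of the nodes, or follow discontinuous rules. We make
no claim about the subgradient steps of \cite{PangRates}, which are not linear. The unstable schedules
in our proofs may have many more nodes than the intended network, and it would be useful to know how
small they can be. The exact tradeoff also remains open on networks where $a\Delta^{2}$ is always much
smaller than $\chi$.

\end{document}
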